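# The Limits of Approximate Theory Revision

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theory revision system edits a Horn theory so that it answers a sample of labeled queries as accurately as possible. Greiner proved that, for several versions of this task, the minimum error cannot be approximated within some polynomial factor unless P = NP. A bound on this ratio leaves room for an efficient algorithm whose error is small whenever the optimum is very small. His results also omit the basic case of propositional Horn queries with unrestricted edits. We prove that in this case, and in each of his cases, it is NP-hard to distinguish instances of size $N$ having a revision with error at most $N^{-\gamma}$ from those where every revision has error at least $1/2-N^{-\gamma}$. Here $\gamma>0$ is a constant. It follows that his factor-2 approximation of the accuracy is optimal. We also find the exact threshold when positively labeled queries have at most $k\ge2$ antecedents. As the optimal error tends to zero, error $k/(2k+1)+o(1)$ is achievable in polynomial time, and achieving any smaller constant is NP-hard.

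**Keywords:** theory revision, learning from entailment, agnostic learning, hardness of approximation

## 1 Introduction

Suppose that a rule base gives some wrong answers, and that an expert has supplied the intended answers to a sample of queries. Theory revision asks for an edited rule base that agrees with the expert as often as possible. Since the expert can also make mistakes, there may be no perfect revision, although there will often be a nearly perfect one.

Greiner [Gre99] showed that the best revision is usually hard to find, and often hard to approximate. His Theorem 5 excludes some polynomial approximation ratio for the error in three settings: disjunctive queries, predicate calculus, and a bounded number of edits. His Theorem 7 does the same for several settings where the theory may only be generalized, or only specialized. On the positive side, his Theorem 8 approximates the *accuracy* of the best generalization or specialization within a factor of 2.

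Two questions remain. First, what happens for propositional Horn queries when any number of edits is allowed? There [Gre99] proves only that exact optimization is NP-hard. Second, how much error must an efficient algorithm actually incur? In the instances behind Theorem 5, even a trivial revision has error tending to zero. That theorem is therefore consistent with an algorithm that is 99.9% accurate whenever a nearly perfect revision exists.

We answer both questions. Even if some revision errs on a polynomially small fraction of the queries, no efficient algorithm can guarantee to do noticeably better than answering every query in the same way. When the positively labeled queries are short, it is possible to do better, and we determine by exactly how much. For rules with two antecedents, the limiting error is $2/5$.

Section 2 defines the problems. Section 3 states the results and outlines the main construction. All proofs are in the appendix.

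**Related Results:** Other work on **revising theories** includes the complexity of finding a perfect patch [AK98] and revision algorithms that question an oracle [GSST04]. Neither addresses the approximation of the minimum error.

Unrestricted revision with Horn queries is the agnostic version [KSS92] of **learning from entailment** [FP93]. Gaps of the form "error near 0 versus error near $1/2$" are known for monomials [FGKP09], even when the learner may output a halfspace [FGRW12]. Ten Cate [tC26] recently classified the sets of connectives that give rise to such a gap. In those results the examples are truth assignments and the hypothesis has a restricted form. Our examples are clauses, and our lower bound applies to theories of every size and form.

If the queries are definite and the negatively labeled ones are atomic, our problem becomes **Min Horn Deletion** [KSTW01], a close relative of the minimum monotone satisfying assignment problem [ABMP01]. Dinur and Safra [DS04] proved the latter NP-hard to approximate within $2^{(\log n)^{1-o(1)}}$; see [GLRZ26] for a recent account. We use their theorem for the sharp threshold. For Theorem 1 we need a polynomial gap for circuits, and give a self-contained proof of one as a tool (Lemma 1(a)). Hardness of Min Horn Deletion does not itself give our theorems, however large the ratio: on that problem Zwick's algorithm [Zwi98] has error tending to zero with the optimum. Our main contribution is a construction that converts a large ratio into the largest possible absolute error.

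That construction borrows several **techniques**. Superimposing many networks while preventing unintended paths is in the spirit of Chuzhoy and Khanna's work on directed cuts [CK09]. The analysis of the connections is a form of dependent random choice [FS11]. We also use polynomial fingerprints, a Johnson-type counting bound, universal hashing [CW79] and limited independence [ABI86]. Our algorithm adapts the random-ordering heuristic for the maximum acyclic subgraph problem.

## 2 Framework

We follow [Gre99]. A *rule* $h \;\texttt{:-}\; b_1,\dots,b_r$ has head $h$ and antecedents $b_1,\dots,b_r$, and is a *fact* if $r=0$. A Horn clause without a positive literal is read as a rule with head $\bot$. All other rules are *definite*. A theory $T$ answers Yes to a query if it entails the query, and No otherwise. For propositional Horn $T$, the answer to $h \;\texttt{:-}\; B$ is Yes exactly when forward chaining from $B$ reaches $h$ or $\bot$.

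A *sample* $S$ is a list of queries, possibly with repetitions, each labeled Yes (*positive*) or No (*negative*). It is a *$k$-sample* if every positive query has at most $k$ antecedents. The *error* of $T$ is the fraction of $S$ that it answers incorrectly, and its *accuracy* is one minus its error.

### 2.1 Spaces of Revisions

A transformation adds a rule ($+R$), deletes a rule ($-R$), adds an antecedent ($+A$) or deletes an antecedent ($-A$). Its cost is the number of literals added or deleted. We consider the following sets of theories reachable from an initial theory $T_0$.

- $\Upsilon^\infty$ permits any sequence of transformations, and so contains every Horn theory in the language.
- $\Upsilon^K$ permits sequences of total cost at most $K$.
- The *generalizing* spaces $\Upsilon^{+R},\Upsilon^{-A},\Upsilon^{+R,-A}$ and the *specializing* spaces $\Upsilon^{-R},\Upsilon^{+A},\Upsilon^{-R,+A}$ permit only the transformations shown. Their *bounded* versions limit the total cost of each permitted kind to $K$.

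The budget $K$, when there is one, comes with the instance.

### 2.2 Gap Problems

For a space $\Upsilon^\dagger$, the problem $\mathrm{MinThRev}[\Upsilon^\dagger]$ is to find a theory of least error in $\Upsilon^\dagger[T_0]$, given $T_0$ and $S$. The subscripts *Prop*, *Horn* and *Atom* restrict it to propositional logic, Horn queries and atomic queries. We write $N$ for the number of symbols in the instance, and *opt* for the least error. A problem is *PolyApprox* if, for every $\gamma>0$, some polynomial-time algorithm achieves error at most $N^\gamma\cdot opt$ whenever $opt>0$.

**Definition 1** *A problem is $(\alpha,\beta)$-hard if it is NP-hard to distinguish instances with $opt\le\alpha$ from instances with $opt\ge\beta$.*

All our reductions are deterministic and run in polynomial time.

## 3 Computational Complexity

### 3.1 Basic Complexity Results

**Theorem 1** *There is a constant $\gamma>0$ such that $\mathrm{MinThRev}_{Prop,Horn}[\Upsilon^\infty]$ is*
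$$\left(N^{-\gamma},\ \tfrac12-N^{-\gamma}\right)\text{-hard}.$$
*For each fixed $k\ge2$, it is $\left(N^{-\gamma},\ \frac{k-1}{2k}-N^{-\gamma}\right)$-hard on $k$-samples. In both statements the small error is attained by a subset of the positive queries, while the large error is incurred by every theory, Horn or not.*

The usual way to make a rule mandatory in a reduction is to repeat it many times as a positive query. That does not work here. When there are many mandatory rules, each forms a small fraction of the sample, so a theory can break the encoded computation cheaply by dropping one of them.

We therefore give no rule a fixed role. The positive queries come in groups of $k+1$, each group stating that any $k$ points on a line of a finite geometry imply the remaining point. A negative query uses its antecedents to switch on a small random collection of lines, and these lines simulate a hard program. A theory that retains several rules on many lines cannot avoid running most of the corresponding simulations. On the other hand, the geometry is sparse enough that a solution to the hard program stops all the simulations at once, at the price of very few lines.

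### 3.2 Approximability

For short positive queries, the best achievable error can be located exactly.

**Theorem 2** *Fix $k\ge2$, and consider $\mathrm{MinThRev}_{Prop,Horn}[\Upsilon^\infty]$ on $k$-samples.*

*(a) A polynomial-time algorithm returns a subset of the positive queries whose error is $0$ if $opt=0$, and at most*
$$\frac{k}{2k+1}+O_k\!\left(\frac1{\log(1/opt)}\right)$$
*if $0<opt\le1/2$.*

*(b) For every $\zeta\in(0,1)$, the problem is $\left(\xi,\ \frac{k}{2k+1}-\xi\right)$-hard, where $\xi=2^{-(\log N)^{1-\zeta}}$.*

The constant comes from balancing two strategies. One accepts all the positive queries and gives up on the negative ones. The other keeps about one rule in $k+1$, chosen so that all derivations are shallow, and then removes the few remaining conflicts. Part (b) says that no efficient method improves on this balance.

### 3.3 Special Cases

When the transformations are restricted, atomic queries already produce the full gap.

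**Theorem 3** *There is a constant $\gamma>0$ with the following property. Let $\Upsilon^\dagger$ be $\Upsilon^K$, or any generalizing or specializing space, bounded or not. Then $\mathrm{MinThRev}_{Prop,Atom}[\Upsilon^\dagger]$ is $(N^{-\gamma},\frac12-N^{-\gamma})$-hard.*

Each problem in Theorems 5 and 7 of [Gre99] contains a problem from Theorem 1 or Theorem 3 as a special case, and so inherits this gap.

**Corollary 4** *Unless P = NP, neither $\mathrm{MinThRev}_{Prop,Horn}[\Upsilon^\infty]$ nor any problem in Theorem 3 is PolyApprox. For none of them can the accuracy be approximated in polynomial time within a factor of $2-6N^{-\gamma}$.*

In particular, the factor 2 in Greiner's Theorem 8 is optimal for each of its six spaces.

### 3.4 Comments

**Negative non-atomic queries are needed.** With definite positive queries and atomic negative ones, Zwick's algorithm achieves error $O(\log\log(1/opt)/\log(1/opt))$ [Zwi98]; see [GZ12] for a nearly matching lower bound based on the Unique Games Conjecture. Allowing antecedents in negative queries thus moves the limiting error from $0$ to $k/(2k+1)$.

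**Relation to learning.** A learner can be run on the uniform distribution over our sample, and its output can be evaluated exactly. So, unless NP = RP, no efficient agnostic learner from entailment that outputs Horn theories achieves a constant advantage over error $1/2$, even at an arbitrarily small constant noise rate.

**Scope.** We have not optimized $\gamma$. At polynomially small optimal error, we prove the constant $(k-1)/(2k)$ for $k$-samples, whereas our proof of the sharp constant $k/(2k+1)$ needs the larger error $\xi$. The value of $\xi$ comes from [DS04], and any better gap for monotone formulas carries over with polynomial loss. Our negative queries are long, and we do not determine the threshold when they too have at most $k$ antecedents.

## 4 Conclusion

The existence of a nearly perfect revision does not enable an efficient algorithm to find even a moderately good one. This is already true for propositional Horn queries with unrestricted edits, where finding a perfect revision is easy whenever one exists. Bounding the length of the positive queries helps by a precisely known amount. Guarantees beyond that amount require further assumptions about the queries, the noise, or the distance from the initial theory.

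## A Proofs

We repeatedly use the following consequence of Chebyshev's inequality.

> (∗) If some pairwise independent events have probabilities summing to $E>0$, then the probability that none occurs is at most $1/E$.

**Definition 2** A *tagged program* $\Pi$ is a list of definite rules over a set of *nodes*. One node, the head of at least one rule, is the *goal*. Each rule carries at most one *tag*. An antecedent may be repeated, and the *positions* of a rule are its head and its antecedent occurrences. The *arity* of $\Pi$ is the largest number of antecedent occurrences in a rule. For a set $Z$ of tags, $\Pi\setminus Z$ omits the rules with a tag in $Z$.

- $Z$ *blocks* $\Pi$ if $\Pi\setminus Z$ does not derive the goal.
- $Z$ *seals* $\Pi$ if there is a set $Y$ of nodes, not containing the goal, such that no rule of $\Pi\setminus Z$ has exactly one position outside $Y$.
- Suppose every rule has a tag from a set $\Theta$. Then $\Pi$ is *$\mu$-robust* if, for every $\Theta'\subseteq\Theta$ with $|\Theta'|\ge\mu|\Theta|$, the rules with tags in $\Theta'$ derive the goal.

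Sealing implies blocking, since $Y$ is closed under the remaining rules. We need the stronger notion because our simulation can also run a rule backwards.

**Lemma 1** *(a) Fix an integer $c\ge1$. An Exact Cover instance of size $n$ can be mapped in polynomial time to an acyclic tagged program $\Pi$ of arity 2 and polynomially bounded positive integers $w$ and $W=n^cw$, with these properties. If there is an exact cover, some set of at most $w$ tags seals $\Pi$. If there is none, no set of at most $W$ tags blocks $\Pi$. The empty set never blocks $\Pi$.*

*(b) A monotone formula $F$ can be mapped in polynomial time to a program of arity 1, tagged by the variables of $F$, with this property. If setting exactly the variables of $Z$ to true satisfies $F$, then $Z$ seals the program. Otherwise $Z$ does not block it.*

**Proof: (a)** Exact Cover asks whether some subfamily of a given family of sets partitions the universe, and is NP-complete [GJ79]. After padding, we have sets $A_1,\dots,A_n$ in a universe $U\subseteq\{0,\dots,n-1\}$. Put $G=n^{c+1}$ and $L=8G^2n$. Choose a prime $p$ with $2L^2n<p\le4L^2n$, and let $w=np$ and $W=Gp$. Over $\mathbb F_p$, define
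$$a_i(X)=\sum_{e\in A_i}X^e,\qquad b(X)=\sum_{e\in U}X^e .$$
For $z\in\{0,1\}^n$, let $f_i^z=\sum_{l\le i}z_la_l$. Since $p>n$, the vector $z$ describes an exact cover if and only if $f_n^z=b$.

The tags are the triples $(s,i,y)$ with $s,y\in\mathbb F_p$ and $1\le i\le n$. For all $r,s,y,y'\in\mathbb F_p$ and $1\le i\le n$, the program contains:

- two copies of the fact $D_{r,s}(i,y,y')$, tagged $(r,i,y)$ and $(s,i,y')$ respectively;
- the untagged fact $D_{r,s}(n,y,y')$, provided $(y,y')\ne(b(r),b(s))$;
- the untagged rule $D_{r,s}(i-1,y,y')\;\texttt{:-}\;D_{r,s}(i,y,y'),\ D_{r,s}(i,y+a_i(r),y'+a_i(s))$;
- the untagged rule $goal\;\texttt{:-}\;D_{r,s}(0,0,0)$.

A node at a stage before $n$ is underivable exactly when its tagged facts have been removed and one of its two successors is underivable. Hence $Z$ blocks the program if and only if, for every pair $(r,s)$, there is a $z$ such that
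$$(r,i,f_i^z(r)),\ (s,i,f^z_i(s))\in Z\ \ (1\le i\le n),\qquad f_n^z(r)=b(r),\quad f_n^z(s)=b(s).\tag{1}$$
In particular, the empty set does not block. An exact cover $z$ gives the blocking set $\{(s,i,f_i^z(s))\}_{s,i}$, of size $w$.

Conversely, suppose $Z$ blocks and $|Z|\le Gp$. For a polynomial $f$ of degree less than $n$, let $\lambda_i(f)$ be the fraction of $s$ with $(s,i,f(s))\in Z$. Distinct such polynomials agree at fewer than $n$ points. By inclusion–exclusion, every family of at most $2L$ of them satisfies
$$\sum_f\lambda_i(f)\le G+\binom{2L}{2}\frac np<2G.\tag{2}$$
Call $f$ *popular at stage $i\ge1$* if $\lambda_i(f)\ge1/(4Gn)$. At stage 0, only the zero polynomial is popular. By (2), fewer than $L$ polynomials are popular at any stage. The *candidates* at stage $i$ are the polynomials $f$ and $f+a_i$ with $f$ popular at stage $i-1$. There are at most $2L$ of them.

Choose $r$ and $s$ independently and uniformly. The probability that some unpopular candidate $f$ at stage $i$ has both $(r,i,f(r))$ and $(s,i,f(s))$ in $Z$ is at most
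$$\sum_{f\text{ an unpopular candidate}}\lambda_i(f)^2\le\frac{2G}{4Gn}=\frac1{2n}.$$
The probability that some $f\neq b$ that is popular at stage $n$ has $f(r)=b(r)$ is at most $Ln/p<1/2$. So some pair $(r,s)$ avoids all these events. Take $z$ satisfying (1) for this pair. By induction, each $f_i^z$ is popular at stage $i$. Therefore $f_n^z=b$, and an exact cover exists.

It remains to make blocking sets seal. Replace each rule $h\;\texttt{:-}\;g_1,g_2$ by the untagged rules
$$g_1'\;\texttt{:-}\;g_1,g_1\qquad g_2'\;\texttt{:-}\;g_2,g_2\qquad h\;\texttt{:-}\;g_1',g_2',$$
where $g_1',g_2'$ are new nodes private to that rule. This does not change which sets block. Given a blocking set $Z$, let $Y$ consist of the nodes derivable in $\Pi\setminus Z$, together with both private nodes of every replaced rule whose head is derivable.

Surviving facts lie in $Y$. Each goal rule has both its positions outside $Y$. A rule $g'\;\texttt{:-}\;g,g$ has no position outside $Y$ if $g$ is derivable, and at least two otherwise. The same holds for $h\;\texttt{:-}\;g_1',g_2'$, according to whether $h$ is derivable. Thus $Z$ seals $\Pi$.

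**(b)** Build an undirected two-terminal graph from $F$. A variable becomes an edge tagged by that variable, a disjunction becomes a series composition, and a conjunction becomes a parallel composition. Deleting the edges tagged by $Z$ separates the terminals exactly when $Z$ satisfies $F$. Turn each edge into two tagged rules, one in each direction. Make the first terminal an untagged fact and the second the goal. When the terminals are separated, take $Y$ to be the component of the first. □ (Lemma 1)

**Lemma 2** *Let $\Pi$ be a tagged program, let $0<\mu<1$, and let $W\ge1/\mu$. In time polynomial in $W$ and the size of $\Pi$, one can replace each rule by one or more copies, each with a tag from a new set $\Theta$, so that the resulting program $\Pi'$ satisfies the following.*

*(i) If at most $w$ tags seal $\Pi$, then at most a $2w/(\mu W)$ fraction of $\Theta$ seals $\Pi'$.*

*(ii) If no set of at most $W$ tags blocks $\Pi$, then $\Pi'$ is $\mu$-robust.*

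**Proof:** Let $M$ be the power of two with $\mu W/2<M\le\mu W$. Let $\mathcal H$ be a polynomial-size family of maps from the old tags to $[M]$ whose values are uniform and pairwise independent. Truncated affine maps over a field of characteristic 2 form such a family. Put $\Theta=\mathcal H\times[M]$. A rule tagged $\lambda$ gets a copy tagged $(h,h(\lambda))$ for each $h\in\mathcal H$. An untagged rule gets a copy for every tag in $\Theta$.

If $Z$ seals $\Pi$, then $\{(h,h(\lambda)):h\in\mathcal H,\lambda\in Z\}$ seals $\Pi'$, with the same $Y$. This set has density at most $|Z|/M$, which proves (i).

For (ii), let $\Theta'$ have density at least $\mu$. Let $Z$ be the set of old tags $\lambda$ for which no pair $(h,h(\lambda))$ lies in $\Theta'$. Every $(h,i)\in\Theta'$ satisfies $i\notin h(Z)$. If $Z$ is nonempty, (∗) gives $\mu\le M/|Z|$, and so $|Z|\le W$. Hence $\Pi\setminus Z$ derives the goal. Each of its rules has a copy tagged in $\Theta'$. □ (Lemma 2)

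The next lemma is the main construction.

**Lemma 3** *Let $j\in\{1,2\}$, $k\ge2$ and $0<\varepsilon<1$, with $1/\varepsilon$ an integer. Put $\kappa=k+1$ and $\mu=\varepsilon^2/(8\kappa^4)$. Let $\Pi$ have arity at most $j$ and consist of $R$ rules, each tagged from $\Theta$. In time polynomial in $R$, $|\Theta|$, $k$ and $1/\varepsilon$, one can construct a $k$-sample of definite queries such that:*

*(i) if an $\eta$ fraction of $\Theta$ seals $\Pi$, then some subset of the positive queries has error at most $\eta$;*

*(ii) if $\Pi$ is $\mu$-robust, then every theory has error at least $\dfrac{\kappa-j}{2\kappa-j}-2\varepsilon$.*

**Proof:**

**Step 1: The positive queries.** We work over $\mathbb F_q$, for a prime $q>\max(k,|\Theta|)$ chosen in Step 2. Identify $\Theta$ with a set of nonzero field elements, and call $0,\dots,k$ the *colors*. On $V=\mathbb F_q^4$, use the nondegenerate alternating form
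$$\omega(v,v')=v_1v'_2-v_2v'_1+v_3v'_4-v_4v'_3.$$
The atoms are the *points* $(c,v)$, where $c$ is a color and $v\in V\setminus\{0\}$. In algebraic expressions, a point stands for its vector.

A *line* with tag $\theta\in\Theta$ is a set $\{(c,\,v+cd):0\le c\le k\}$ with $\omega(v,d)=\theta$. Two points $(c,v)$ and $(c',v')$ of different colors lie on a line with tag $\theta$ if and only if
$$\omega(v,v')=(c'-c)\,\theta.\tag{3}$$
Two distinct points lie on at most one line, and each point lies on exactly $q^3$ lines of each tag. Put
$$\Omega=\{(c'-c)\theta: c,c'\text{ colors},\ \theta\in\Theta\}.$$
Then $0\in\Omega$ and $2\le|\Omega|\le2k|\Theta|+1$.

For each line $\ell$ and color $c$, there is a positive query $\rho(\ell,c)$. Its head is the point of color $c$ on $\ell$, and its antecedents are the other $k$ points of $\ell$.

**Step 2: The negative queries.** We first describe a random *configuration* of lines. Choose a point $t$ uniformly, and let $a$ be its color. A *pattern* is a tuple of distinct colors beginning with $a$. It has the form $(a,b)$ if $j=1$, and $(a,b,c)$ if $j=2$. For each $a$ there are fewer than $\kappa^2$ patterns.

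*Cells.* Let $A=\lceil R/(\mu\varepsilon)\rceil$. For each pattern, each rule of $\Pi$ and each $\theta\in\Theta$, create $A$ cells. A cell consists of two lines.

- Its *spoke* is a uniformly random line through $t$ with tag $\theta$. The point $u$ of color $b$ on the spoke is the cell's *exit*.
- Its *gate* is a uniformly random line through $u$ with the same tag as the rule.

The exit represents the head of the rule. The gate's point of color $a$ represents the first antecedent, if there is one. Its point of color $c$ represents the second antecedent, if there is one. The points representing antecedents are the cell's *entries*. Let $J$ be the number of cells.

*Links.* Let $B=\lceil4J^2/\varepsilon\rceil^2$. A *connection* is a triple $(C',C,p)$, where $C'$ and $C$ are different cells with the same pattern, and $p$ is an entry of $C$ representing the same node as the exit $u'$ of $C'$. There are at most $2J^2$ connections. If $u$ is the exit of $C$, then the walk $u',t,u,p$ uses two spokes and one gate.

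For each connection, create $B$ links. A link is a walk $u',x,y,p$ along three lines, with the same sequence of colors and tags as the walk $u',t,u,p$. We draw $x$ uniformly from the $q^3$ solutions of the one equation (3) relating it to $u'$. We then draw $y$ uniformly from the $q^2$ solutions of the two equations relating it to $x$ and $p$. If $x$ and $p$ are linearly dependent, then $y$ and its two lines are left undefined. The points $x$ and $y$ represent the same node as $u'$ and $p$. Finally, $t$ represents the goal.

*Slots.* A *slot* is a formal position on one of the configuration's lines. Positions are identified only as prescribed above: all spokes share $t$, a spoke and its gate share the exit, and the lines of a link share $x$ and $y$ and end at $u'$ and $p$. The number $\nu$ of slots is polynomially bounded and does not depend on $q$. Let $q$ be the least prime that is at least $\nu^4(2k|\Theta|+1)/\varepsilon$.

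Slots that represent nodes are *wires*. The remaining slots on gates, on links, and on the spokes of cells whose rule has the goal as head, are *givens*. The configuration's query has head $t$, and its antecedents are the givens.

Two distinct defined slots form a *bad pair* if they do not formally share a line, but the value of $\omega$ on them lies in $\Omega$. A configuration without bad pairs is *clean*. In a clean configuration:

- $\omega$ is nonzero on any two distinct slots, so they are distinct points with linearly independent vectors;
- consequently, every link is defined;
- by (3), any line containing two slots is a line of the configuration.

*The sample.* Each draw after $t$ selects a uniform element of an affine subspace of $V$ determined by earlier draws. We implement it by applying a canonical affine surjection to a uniform *seed* in $V$. There are at most $\nu<q$ seeds. We take them to be the values, at distinct field elements, of a random polynomial of degree at most 9 with coefficients in $V$. They are then 10-wise independent, and independent of $t$.

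This probability space has at most $\kappa q^{44}$ equally likely outcomes. For each clean outcome, include its query with label No. Such a query has at least $A>k$ antecedents, so no query receives both labels. Finally, replicate the two lists uniformly so that the numbers of positive and negative entries are in the ratio $\kappa:(\kappa-j)$. The construction takes polynomial time.

**Step 3: The configuration is clean with probability at least $1-\varepsilon$.** First suppose that the seeds are fully independent. Expose the cells, and then the links, one at a time, stopping at the first failure. A failure is a bad pair or the additional event described below.

Consider a line drawn at random through one existing slot $r$. This covers spokes, gates, and the first line of each link. The line is determined by a vector $z$ that is uniform subject to a prescribed value of $\omega(z,r)$. Its new slots are $\lambda z+(1-\lambda)r$, for nonzero constants $\lambda$ determined by the colors. Every existing slot $s\ne r$ is linearly independent of $r$, so $\omega(z,s)$ is uniform. Hence each pair consisting of a new slot and such an $s$ is bad with probability $|\Omega|/q$.

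Now consider the rest of a link $u',x,y,p$. We also declare failure if $x\in\mathrm{span}(p,s)$ for some slot $s$ that existed before this link. This has probability at most $\nu q^2/q^3=\nu/q$.

If no failure has occurred, then no slot $s\notin\{x,p\}$ exposed before $y$ lies in $\mathrm{span}(x,p)$. Indeed, a slot $s$ older than the link is independent of $p$, so $s\in\mathrm{span}(x,p)$ would give $x\in\mathrm{span}(p,s)$. For a new slot $s\neq x$ on the line $u'x$, membership would give $u'\in\mathrm{span}(x,p)$, which we have just excluded. Thus $\omega(y,s)$ is uniform. So a new slot on $xy$ or $yp$ forms a bad pair with such an $s$ with probability $|\Omega|/q$.

The only remaining pairs have one slot on $xy$ and one on $yp$, neither being $y$. For these, with $\lambda,\lambda'\ne1$,
$$\omega\big(\lambda y+(1-\lambda)x,\ \lambda'y+(1-\lambda')p\big)=\text{const}+(1-\lambda)(1-\lambda')\,\omega(x,p),$$
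where the constant is fixed by the colors and tags. As $p\ne u'$, the value $\omega(x,p)$ was uniform when $x$ was drawn. So each such pair also contributes at most $|\Omega|/q$ to the probability of failure.

In total, failure has probability at most $\binom\nu2|\Omega|/q+\nu^2/q\le\nu^2|\Omega|/q$. In particular, this bounds the probability that any fixed pair is bad.

Given $t$, a slot depends on at most five seeds: those for two spokes, one gate, $x$ and $y$. The probability that a fixed pair is bad is therefore the same under 10-wise independence. By a union bound, the actual configuration is unclean with probability at most $\nu^4|\Omega|/q\le\varepsilon$.

**Step 4: Proof of (i).** Suppose $Z$ seals $\Pi$, with node set $Y$. Let $T$ consist of all $\rho(\ell,c)$ such that the tag of $\ell$ is outside $Z$. Every tag has equally many lines, so $T$ contains a $1-\eta$ fraction of the positive queries. It suffices to show that $T$ entails no negative query.

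Fix a clean configuration. Make true the givens and the wires representing nodes of $Y$, and make every other point false. Then $t$ is false, so the configuration's query is false. We claim that this assignment satisfies $T$.

Otherwise some line $\ell$ with tag outside $Z$ has exactly one false point. It has $k\ge2$ true points, so by cleanness it belongs to the configuration. There are three cases.

- If $\ell$ is a gate, its false points correspond to the positions outside $Y$ of a rule in $\Pi\setminus Z$. There cannot be exactly one.
- If $\ell$ is on a link, or is the spoke of a cell whose head is the goal, it consists of givens and two wires representing the same node. It has zero or two false points.
- If $\ell$ is any other spoke, only its exit can be true.

Each case is a contradiction, which proves (i).

**Step 5: Proof of (ii).** Let $T$ be any theory. Let $e_+$ be the fraction of positive queries it fails to entail, and $e_-$ the fraction of negative queries it entails. Put $\delta=\varepsilon/(2\kappa^2)$, so that $\delta^2=2\mu$. For a pattern $\pi=(a,b,\dots)$, define the following.

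- A line $\ell$ is *$\pi$-good* if $T$ entails $\rho(\ell,c')$ for every color $c'$ in $\pi$.
- A point of color $b$ is *$\pi$-rich* if at least a $\delta$ fraction of the lines through it are $\pi$-good.
- A point of color $a$ is *$\pi$-ready* if at least a $\delta$ fraction of the lines through it are $\pi$-good and have a $\pi$-rich point of color $b$.

A point is *ready* if it is $\pi$-ready for some $\pi$. A cell or link is *good* if all its lines are defined and are good for its own pattern.

*Many points are ready.* Let $f$ be the fraction of ready points. Choose a line $\ell$ and a color $a$ uniformly, and let $t$ be the point of color $a$ on $\ell$. Then $t$ is uniform. Let $X$ be the number of rules on $\ell$ that $T$ entails, so $\mathbb E X=\kappa(1-e_+)$. The probability that $\ell$ is good for some pattern beginning with $a$ is
$$\mathbb E\left[\frac{X}{\kappa}\,\mathbf 1_{X>j}\right]\ \ge\ \mathbb E\left[\frac{X-j}{\kappa-j}\right]=1-\frac{\kappa e_+}{\kappa-j},$$
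where the inequality holds pointwise because $X\le\kappa$.

Fix $a$ and $\pi$. Conditioning on the point of color $b$ shows that, with probability at most $\delta$, the line is $\pi$-good but that point is not $\pi$-rich. Conditioning on $t$ shows that, with probability at most $\delta$, the line is $\pi$-good and that point is $\pi$-rich, but $t$ is not $\pi$-ready. Summing over patterns loses at most $2\kappa^2\delta=\varepsilon$. Hence
$$f\ge1-\frac{\kappa e_+}{\kappa-j}-\varepsilon.\tag{4}$$

*A ready point has enough good cells.* Fix a ready point $t$ and a pattern $\pi$ for which it is ready. If a spoke and a gate are drawn with independent uniform tags, both are $\pi$-good with probability at least $\delta^2=2\mu$. Let $\Theta_t$ be the set of gate tags for which the conditional probability is at least $\mu$. Then $|\Theta_t|\ge\mu|\Theta|$, so the rules tagged in $\Theta_t$ derive the goal.

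For each such rule, some spoke tag makes a cell good with probability at least $\mu$. The $A$ corresponding cells are pairwise independent given $t$. By (∗), except with probability $R/(A\mu)\le\varepsilon$, every rule tagged in $\Theta_t$ has a good cell with pattern $\pi$.

*Good cells are joined by good links.* Call a connection *broken* if the configuration is clean and both its cells are good, but none of its links is good. Fix the color $a$ and a connection $(C',C,p)$, and let $t$ be uniform among all points of color $a$.

For possible values of the endpoints, let $\psi(u',p)$ be the probability that a freshly drawn link between them is good. Each defined link has probability $q^{-5}$. So there are exactly $q^5\psi(u',p)$ walks $u',x,y,p$ along good lines, with the prescribed colors and tags, in which $x$ and $p$ are independent.

If the connection is broken, then $u',t,u,p$ is itself one of these walks. The tuple $(t,u',u,p)$ is uniform over $(q^4-1)q^9$ possibilities. Put $\beta=B^{-1/2}$. Summing over the endpoints gives
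$$\Pr[\text{broken and }\psi(u',p)<\beta]\le\frac{(q^4-1)^2\,q^5\beta}{(q^4-1)\,q^9}\le\beta.$$
Next condition on $t$ and the three seeds that determine $u'$ and $p$. The $B$ links remain pairwise independent. If $\psi(u',p)\ge\beta$, then by (∗) none of them is good with probability at most $1/(B\beta)=\beta$. Thus the probability that any connection is broken is at most $2J^2\cdot2\beta\le\varepsilon$.

*The derivation.* With probability at least $f-3\varepsilon$, all of the following hold: $t$ is ready, the configuration is clean, every rule tagged in $\Theta_t$ has a good cell with the chosen pattern $\pi$, and no connection is broken.

In that event, take a derivation of the goal from the rules tagged in $\Theta_t$, listing each rule at most once. Choose a good cell with pattern $\pi$ for each listed rule. We show by induction that $T$ together with the givens entails the exit of every chosen cell.

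Each entry $p$ of the current cell is joined by a good link to the exit $u'$ of an earlier cell. The three lines of that link yield $x$, then $y$, then $p$. Once all the entries are obtained, the gate yields the exit. This completes the induction. The spoke of the cell for the goal then yields $t$, so $T$ entails the configuration's query.

Therefore $e_-\ge f-3\varepsilon$. Together with (4), this gives $e_-+\kappa e_+/(\kappa-j)\ge1-4\varepsilon$. The error of $T$ is thus
$$\frac{\kappa e_++(\kappa-j)e_-}{2\kappa-j}\ \ge\ (1-4\varepsilon)\frac{\kappa-j}{2\kappa-j}\ \ge\ \frac{\kappa-j}{2\kappa-j}-2\varepsilon .$$
□ (Lemma 3)

**Theorem 1** *For some $\gamma>0$, unrestricted revision is $(N^{-\gamma},\frac12-N^{-\gamma})$-hard, and is $(N^{-\gamma},\frac{k-1}{2k}-N^{-\gamma})$-hard on $k$-samples.*

**Proof:** Take an Exact Cover instance of size $n\ge256$. Let $2\le k\le n$ and $\varepsilon=1/n$. The value of $\mu$ in Lemma 3 is then at least $1/(128n^6)$. Apply Lemma 1(a) with $c=8$, then Lemma 2, then Lemma 3 with $j=2$. Take $T_0$ to be empty.

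If an exact cover exists, some subset of the positive queries has error at most $2w/(\mu W)\le256/n^2\le1/n$. Otherwise every theory has error at least $\frac{k-1}{2k}-\frac2n$. For $k=n$, this is at least $\frac12-\frac3n$.

We have $n\le N\le n^C$ for an absolute constant $C$. With $\gamma=1/(2C)$ we get $N^{-\gamma}\ge n^{-1/2}\ge3/n$, which proves both statements. □ (Theorem 1)

**Theorem 2** *On $k$-samples, (a) error $\frac k{2k+1}+O_k(1/\log(1/opt))$ is achievable in polynomial time, and (b) the problem is $(\xi,\frac k{2k+1}-\xi)$-hard.*

**Proof: (a)** Let the sample have $m$ entries, of which a fraction $\sigma$ are positive. Let $T_+$ consist of all the positive queries. Its error is at most $1-\sigma$. Every perfect theory entails $T_+$, so $T_+$ is perfect if $opt=0$.

For each $L=1,\dots,m$, we construct another theory $T_L$. Give each atom, including $\bot$, a level in $\{1,\dots,L\}$. Call a positive query *ascending* if its head has a higher level than each of its antecedents. Under independent uniform levels, a non-tautological positive query is ascending with probability at least
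$$\frac1L\sum_{i=0}^{L-1}\left(\frac iL\right)^k\ge\frac1{k+1}-\frac1L.$$
The method of conditional expectations finds levels achieving at least this fraction in polynomial time. Tautological positive queries are always answered correctly.

Start with a pool containing the ascending entries and all the negative entries. While the rules in the pool entail some negative query in the pool, find a derivation of it by forward chaining. Remove that negative entry, and one entry for each rule used. Let $T_L$ consist of the rules left at the end.

A derivation from ascending rules uses at most $1+k+\dots+k^{L-1}\le k^L-1$ rules, so each round removes at most $k^L$ entries. Every theory errs on at least one entry from each round, because the removed positive queries entail the removed negative one. The rounds remove disjoint sets of entries, so there are at most $m\cdot opt$ rounds. Consequently $T_L$ has error at most
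$$\frac{\sigma k}{k+1}+\frac1L+k^L\,opt.$$

Average the bounds for $T_+$ and $T_L$, with weights $\frac k{2k+1}$ and $\frac{k+1}{2k+1}$. The terms in $\sigma$ cancel, so one of these two theories has error at most
$$\frac k{2k+1}+\frac1L+k^L\,opt.$$
The algorithm returns the best of $T_+,T_1,\dots,T_m$. If $0<opt\le1/2$, then $opt\ge1/m$, so $L=\lceil\frac12\log_k(1/opt)\rceil$ is among the values tried. For this value $k^L\,opt\le k\sqrt{opt}$, and the bound follows.

**(b)** We use the following theorem of Dinur and Safra [DS04].

> For every constant $\zeta'\in(0,1)$, given a monotone formula of size $n$ and an integer $1\le w\le n$, it is NP-hard to distinguish the case where some satisfying assignment has at most $w$ true variables from the case where every satisfying assignment has more than $2^{(\log n)^{1-\zeta'}}w$ true variables.

Take $\zeta'=\zeta/2$, and put $g=\lfloor2^{(\log n)^{1-\zeta'}}\rfloor$, $W=gw$ and $\varepsilon=1/\lfloor g^{1/4}\rfloor$. For large $n$, the value of $\mu$ in Lemma 3 satisfies $\mu W\ge1$. Apply Lemma 1(b), then Lemma 2, then Lemma 3 with $j=1$.

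In the first case, $opt\le2/(\mu g)=O_k(g^{-1/2})$. In the second, $opt\ge\frac k{2k+1}-2\varepsilon$. Since $N$ is polynomial in $n$, both $2/(\mu g)$ and $2\varepsilon$ are at most $\xi$ for large $n$. □ (Theorem 2)

**Theorem 3** *With atomic queries, revision in $\Upsilon^K$ and in each generalizing or specializing space is $(N^{-\gamma},\frac12-N^{-\gamma})$-hard.*

**Proof:** Take an Exact Cover instance of size $n\ge2$. Apply Lemma 1(a) with $c=3$, and Lemma 2 with $\mu=1/n$. This gives an acyclic program $\Pi'$ with tag set $\Theta$. If there is an exact cover, some $Z$ with $|Z|\le|\Theta|/n$ blocks $\Pi'$. Otherwise $\Pi'$ is $(1/n)$-robust.

Treat the tags as atoms, and let $P$ be the theory obtained by adding each rule's tag to its antecedents. Let *false* be a new atom, and set $K=|\Theta|$ wherever a budget is needed. In each case below, we show that $opt\le1/(2n)$ if there is an exact cover, and $opt\ge\frac12-\frac1{2n}$ otherwise. The theorem follows because $N$ is polynomial in $n$.

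*Generalizing spaces.* Let $T_0=P\cup\{\theta\;\texttt{:-}\;\mathit{false}:\theta\in\Theta\}$. Ask each tag once with label Yes, and the goal $|\Theta|$ times with label No.

Given $Z$, turn every tag outside $Z$ into a fact, either by adding that fact or by deleting the antecedent *false*. The cost is at most $K$, and the error is at most $1/(2n)$.

Suppose instead that $\Pi'$ is robust. Every theory in the space entails $P$. If it entails at least a $1/n$ fraction of the tags, then it entails the goal and has error at least $1/2$. Otherwise its error on the tags is already at least $\frac12-\frac1{2n}$.

*The space $\Upsilon^K$.* Let $T_0$ consist of $n|\Theta|$ copies of $P$, which share the tags but have disjoint nodes. Ask each tag $n$ times with label Yes, and the goal of each copy once with label No.

Given $Z$, add the facts outside $Z$ as before. For the robust case, note that each transformation costs at least 1 and alters at most one rule. So every theory in the space contains at least a $1-1/n$ fraction of the copies intact. Either it entails all their goals, or it entails less than a $1/n$ fraction of the tags. Both alternatives give error at least $\frac12-\frac1{2n}$.

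*Specializing spaces.* Introduce an atom $\bar v$ for each node $v$ of $\Pi'$, and an atom $\bar\rho$ for each rule $\rho$. Let $\bar P$ contain:

- $\bar\rho\;\texttt{:-}\;\theta$, where $\theta$ is the tag of $\rho$;
- $\bar\rho\;\texttt{:-}\;\bar v$, for each antecedent $v$ of $\rho$;
- $\bar v\;\texttt{:-}\;\bar\rho_1,\dots,\bar\rho_d$, where $\rho_1,\dots,\rho_d$ are all the rules with head $v$.

By induction along the acyclic order, for any $Z'\subseteq\Theta$, the theory $\bar P\cup Z'$ derives $\bar v$ exactly when $\Pi'\setminus Z'$ does not derive $v$. Let $T_0=\bar P\cup\Theta$. Ask each tag once with label No, and $\overline{goal}$ $|\Theta|$ times with label Yes.

Given $Z$, disable each fact outside $Z$, either by deleting it or by adding the antecedent *false*. The cost is at most $K$, and the error is at most $1/(2n)$.

For the robust case, take any $T$ in the space, and let $Z'$ be the set of tags it derives. Each rule of $T$ is a rule of $T_0$, possibly with extra antecedents. So every atom derived by $T$ is derived by $\bar P\cup Z'$. Either $T$ fails to derive $\overline{goal}$, or $Z'$ blocks $\Pi'$ and hence contains more than a $1-1/n$ fraction of the tags. Both alternatives give the required error. □ (Theorem 3)

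**Corollary 4** *Unless P = NP, these problems are not PolyApprox, and their accuracy cannot be approximated within $2-6N^{-\gamma}$.*

**Proof:** For large $N$, an error ratio of $N^{\gamma/2}$ would distinguish the two cases of Theorem 1 or Theorem 3 whenever $opt>0$. In Theorem 3 we always have $opt>0$, because the empty set does not block $\Pi'$. In Theorem 1, the case $opt=0$ can be recognized in advance by evaluating the theory $T_+$ of all positive queries.

The ratio between the optimal accuracies in the two cases is at least
$$\frac{1-N^{-\gamma}}{1/2+N^{-\gamma}}>2-6N^{-\gamma},$$
which proves the second claim. □ (Corollary 4)
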